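\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{Node Weighted Scheduling in Large Switches:\\ Delay and the Heaviest Port}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When no packets arrive, Maximum Vertex-weighted Matching (MVM) empties a crossbar switch in the least possible time, namely the weight of the heaviest port. We ask how heavy the ports of an $N\times N$ switch become under MVM when packets keep arriving and $N$ is large. Our bounds hold for every tie-breaking rule and use no speedup.

For Bernoulli or Poisson traffic with any rate matrix of load $\rho<1$, the mean delay of MVM is $O((1-\rho)^{-2})$, independently of $N$. For independent Poisson traffic at a fixed load $\rho$ carried by a fixed fraction of the outputs, the heaviest port has mean weight $\theta^{-1}\ln N+O(\ln\ln N)$, where $\theta$ is the tail exponent of a single queue of load $\rho$. No policy does better than $\theta^{-1}\ln N-O(1)$. For arbitrary arrival sequences we prove a moment inequality that compares the ports with isolated queues.

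The delay bound allows arrivals at different ports to be correlated, and on some such traffic every edge-weighted MaxWeight policy has delay $\Omega(N)$ at a fixed load. The bound also fails for the wider class of Lazy Heaviest Port First policies, even with independent arrivals.
\end{abstract}

\section{Introduction}

An $N\times N$ input-queued crossbar switch stores packets at its inputs and, in each time slot, forwards them along a matching between inputs and outputs. Gupta, Sanghavi and Shroff \cite{GSS} studied policies that choose this matching from the \emph{weights} of the ports. The weight of a port is the number of waiting packets that have to use it. They introduced the class of Lazy Heaviest Port First (LHPF) policies, which contains Maximum Vertex-weighted Matching (MVM), and proved two things about it. Without arrivals, an LHPF policy empties the switch in the minimum time, which equals the weight of the heaviest port. With arrivals, it is stable at every load below one.

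Neither statement says how heavy the ports become. The stability proof shows that all ports within a factor of about $1-1/N$ of the heaviest are matched. This margin disappears as the switch grows, and it leaves room for port weights of order $N$. On the other hand, a port with a server of its own would have a queue of constant mean, and the longest of $N$ such queues would have length of order $\ln N$. So we ask:
\begin{quote}
\emph{In a large switch with arrivals, does node weighted scheduling still keep the clearance time of the backlog as small as any policy can?}
\end{quote}
For MVM, under Poisson traffic with many ports at the maximum load, the answer is yes, down to the leading constant. The same argument shows that the mean delay of MVM is bounded independently of $N$, whatever the rate matrix.

\subsection{Main Results}

Our starting point is an inequality that holds for every MVM, in every state of every switch (Lemma~\ref{lem:level}). One of its forms is
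\begin{equation}\label{eq:power}
\sum_{v\text{ unmatched}} q_v^{\,p}\ \le\ \frac1p\sum_{\text{all }v}q_v^{\,p}\qquad\text{for all }p>1,
\end{equation}
where $q_v$ is the weight of port $v$. The size of the switch does not appear, and one matching satisfies the inequality for all $p$ at once. We can therefore fit a Lyapunov function to the traffic, although the policy knows nothing about the traffic. Write $\rho<1$ for the largest arrival rate at a port. The following results hold however MVM breaks ties.

\medskip\noindent{\bf Mean delay.} Suppose that, given the past, the number of arrivals at each port in a slot is Poisson, is a sum of independent Bernoulli variables, or more generally is sub-Poisson (Section~\ref{sec:prelim}). Then the mean delay is at most $660/(1-\rho)^2$ (Theorem~\ref{thm:delay}). The rate matrix is arbitrary, and different ports need not be independent. An exact MVM is not needed: it is enough to eliminate augmenting and absorbing paths of length $O(1/(1-\rho))$.

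\medskip\noindent{\bf Heaviest port.} Consider independent Poisson traffic in which a fixed fraction of the outputs have load $\rho$, and let $\theta>0$ solve $\rho(e^\theta-1)=\theta$. For fixed $\rho$, the mean weight of the heaviest port is
\[
\text{at most }\ \frac{\ln N}{\theta}+O(\ln\ln N)\ \text{ under MVM},\qquad
\text{at least }\ \frac{\ln N}{\theta}-O(1)\ \text{ under any policy}
\]
(Theorem~\ref{thm:max} and Corollary~\ref{coro:opt}). The lower bound also applies to policies that know the future, and to an output-queued switch. To first order, then, the crossbar constraint costs nothing by this measure.

\medskip\noindent{\bf Other policies.} There is traffic of load $0.98$, Poisson at each port but correlated across ports, on which Maximum (edge) Weighted Matching (MWM) and Greedy weighted Maximal Matching (GMM) have mean delay at least $N/20$ (Proposition~\ref{prop:mwm}). So the advantage of MVM over MWM, observed in the $8\times8$ simulations of \cite{GSS}, can be a factor of order $N$. There is also an LHPF policy that always uses a maximal matching and has delay $\Omega(\ln N)$ under independent Bernoulli traffic of load $0.8$ (Proposition~\ref{prop:lhpf}).

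\medskip\noindent{\bf Arbitrary arrivals.} On every arrival sequence, and for every $\rho<1$ and $p\ge4/(1-\rho)$, the $\ell_p$ norm of the port weights over ports and time is at most $p$ times that of $1+w$. Here $w$ is the queue a port would have if it were served in isolation at rate $\rho$ (Theorem~\ref{thm:path}). For leaky-bucket traffic with burst $\sigma$ this gives a mean port weight of at most $4(1+\sigma)/(1-\rho)$. When $\rho\ge0.99$, $\sigma\ge55$ and $N\ge1/(1-\rho)$, no policy improves on this worst-case bound by more than a constant factor (Proposition~\ref{prop:cycle}).

\subsection{Related Work}

MVM was proposed for switches, under the name Longest Port First, by Mekkittikul and McKeown \cite{MM}, who proved it throughput optimal. Other node-based policies appear in \cite{TT,GSS,SGJ}. The guarantees in these papers concern throughput, and clearance time without arrivals. We know of no published bound on the delay of MVM that is independent of $N$ at all loads below one.

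Work on how delay depends on the size of the switch falls into three groups.
\begin{itemize}
\item \emph{Classical slot-by-slot policies.} A quadratic Lyapunov function bounds the delay of MWM by $O(N/(1-\rho))$ \cite{LMNA}. Maguluri and Srikant \cite{MS} remove the factor $N$ in the heavy-traffic limit. Maximal matchings have delay independent of $N$ when $\rho<1/2$ \cite{Neely}.
\item \emph{Policies designed for delay.} Neely, Modiano and Cheng \cite{NMC} obtain delay $O((1-\rho)^{-2}\ln N)$ using frames whose length is chosen from $N$ and $\rho$. This is the result closest to Theorem~\ref{thm:delay}, which removes the logarithm and, for MVM, the need to know $\rho$. Shah, Walton and Zhong \cite{SWZ} obtain a total queue of $O(N/(1-\rho)+N^3)$. For uniform traffic, Xu and Zhong \cite{XZ} obtain $O(N(1-\rho)^{-4/3})$ up to a logarithmic factor. These papers are directed at the conjectured scaling $N/(1-\rho)$ \cite{STZ}; see Ameen and Wang \cite{AW} for recent progress. Their dependence on $\rho$ is better than ours, and we make no claim on that conjecture.
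\item \emph{Worst-case traffic.} Weller and Hajek \cite{WH} analyze batching under burst constraints. Jahanjou, Rajaraman and Stalfa \cite{JRS} bound response times using extra port capacity. An output-queued switch can be emulated exactly with speedup two \cite{CGMP}.
\end{itemize}

For a network of fixed size, Venkataramanan and Lin \cite{VL} relate minimizing the drift of a Lyapunov function to maximizing its overflow exponent. Liang, Tang and Xu \cite{LTX} study how the peak backlog grows with the time horizon. The maximum over $N$ ports calls for the exact exponent together with a prefactor nearly linear in $N$, and Theorem~\ref{thm:max} supplies both. We know of no earlier policy shown to attain the leading constant $1/\theta$ without speedup.

Lemma~\ref{lem:level} extends the Hall-type count in the stability proof of \cite{GSS} from the heaviest ports to every weight level. The idea that short improving paths suffice for a nearly optimal matching goes back to Hopcroft and Karp \cite{HK}, and was used for vertex weights by Al-Herz and Pothen \cite{AP}. Exponential Lyapunov functions \cite{Hajek} and the martingale bound for a single queue \cite{Kingman} are standard.

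\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Switches:} There are $N$ inputs and $N$ outputs, together called ports. The switch starts empty. In each slot $t=1,2,\dots$, packets arrive first. The policy then picks a matching in the bipartite graph whose edges are the input--output pairs with a waiting packet, and one packet leaves along each edge of the matching. Ties may be broken using the past and independent randomness.

\medskip\noindent{\bf Notation:} Let $a_v(t)$ be the number of packets arriving in slot $t$ that use port $v$. Let $q_v(t)$ be the weight of $v$ after these arrivals. Put $s_v(t)=1$ if $v$ is matched in slot $t$, and $s_v(t)=0$ otherwise. Then
\[
q_v(t+1)=q_v(t)-s_v(t)+a_v(t+1),\qquad q_v(0)=s_v(0)=0 .
\]
Let $Q(t)=\frac12\sum_vq_v(t)$ be the number of packets in the switch. Let $V(t)=\max_vq_v(t)$, which is the least time in which these packets could be cleared \cite{GSS}. We write $x_+=\max(x,0)$, and for a nonnegative process $X$,
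\[
\av X=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E X(t).
\]

\noindent{\bf Traffic:} The \emph{past} of slot $t$ consists of all arrivals and matchings in earlier slots. Traffic is \emph{sub-Poisson} with port rates $\lambda_v$ if, for all $v$, $t$ and $z\ge1$,
\[
\E[a_v(t)\mid\text{past}]=\lambda_v,\qquad \E[z^{a_v(t)}\mid\text{past}]\le e^{\lambda_v(z-1)} .
\]
This holds when $a_v(t)$, given the past, is Poisson or a sum of independent Bernoulli variables, with mean $\lambda_v$. It does not restrict the joint law of different ports. The \emph{load} is $\rho=\max_v\lambda_v$, and we write $\eps=1-\rho$. The total arrival rate is $\Lambda=\frac12\sum_v\lambda_v>0$. In accordance with Little's law, the \emph{mean delay} is $\av Q/\Lambda$.

Traffic is \emph{independent} if the arrivals to different input--output pairs and in different slots are independent, and those to each pair have a fixed Bernoulli or Poisson law. Independent traffic is sub-Poisson.

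\medskip\noindent{\bf Matchings:} The following terms are from \cite{GSS}. An \emph{MVM} is a matching that maximizes the total weight of the matched ports. The \emph{optimal threshold} is the least positive integer $l^*$ such that some matching covers all ports of weight at least $l^*$. Any such matching is \emph{LHPF}, and every MVM is LHPF.

Consider an alternating path that starts at an unmatched port $u$. It is \emph{augmenting} if it ends at another unmatched port. It is \emph{absorbing} if it has even length and ends at a port lighter than $u$. Flipping a path of either kind raises the weight of the matching, so an MVM has neither.

We add one definition. For an integer $k\ge1$, a matching is \emph{$k$-local} if it has no augmenting or absorbing path with at most $2k$ edges. One can be obtained from any matching by flipping such paths until none remains. A $k$-local matching is maximal. An MVM is $k$-local for every $k$, and we treat it as the case $k=\infty$, $1/k=0$.

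\section{The Ports that MVM Leaves Unmatched}

Fix a state of the switch and a matching. We show that unmatched ports above any weight level must be paid for by matched ports above that level.

\begin{lemma}\label{lem:level}
If the matching is $k$-local, then for every real $x>0$,
\begin{equation}\label{eq:level}
\#\{v\text{ unmatched}:q_v\ge x\}\ \le\sum_{\substack{v\text{ matched}\\ q_v\ge x}}\left(\frac{q_v-x}{x}+\frac1k\right).
\end{equation}
\end{lemma}

\noindent{\bf Remarks:} For an MVM, taking $x$ to be the largest weight recovers the fact that all heaviest ports are matched \cite{GSS}. More generally, suppose that the ports above level $x$ exceed it by a constant on average. Then only a fraction $O(1/x)$ of them are unmatched, however many there are.

\medskip\noindent{\em Proof:} It suffices to treat finite $k$, since the case of an MVM follows by letting $k\to\infty$. Let $U$ be the set of unmatched inputs of weight at least $x$. Let $J_0=\emptyset$, and for $1\le r\le k$ let $J_r$ be the set of outputs reachable from $U$ by an alternating path with at most $2r-1$ edges.

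Every output in $J_r$ is matched, because otherwise its path would be augmenting. Its mate has weight at least $x$, because otherwise the path extended to the mate would be absorbing. Let $S_r$ consist of $U$ and the mates of $J_r$. Then $|S_r|=|U|+|J_r|$, and all ports in $S_r$ have weight at least $x$.

Every neighbor of $S_{r-1}$ lies in $J_r$. So every packet waiting at $S_{r-1}$ is counted in the weight of $J_r$. Writing $Z$ for the sum of $(q_j-x)_+$ over all matched outputs $j$, we get
\[
x\,(|U|+|J_{r-1}|)\ \le\sum_{i\in S_{r-1}}q_i\ \le\ \sum_{j\in J_r}q_j\ \le\ x|J_r|+Z .
\]
Summing over $r=1,\dots,k$ and dividing by $kx$ gives $|U|\le Z/x+|J_k|/k$. Moreover, $|J_k|$ is at most the number of matched inputs of weight at least $x$. Adding the corresponding inequality for unmatched outputs gives (\ref{eq:level}). \done

\begin{coro}\label{coro:weights}
Let $g$ be nondecreasing, continuous and piecewise continuously differentiable on $[0,\infty)$. Every $k$-local matching satisfies
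\[
\sum_{v\text{ unmatched}}\bigl(g(q_v)-g(0)\bigr)\ \le\sum_{v\text{ matched}}\left(\int_0^{q_v}\frac{q_v-x}{x}\,g'(x)\,dx+\frac{g(q_v)-g(0)}{k}\right).
\]
In particular, every MVM satisfies (\ref{eq:power}).
\end{coro}

\noindent{\em Proof:} Multiply (\ref{eq:level}) by $g'(x)$ and integrate over $x>0$. For $g(x)=x^p$ the integral on the right equals $q_v^p/(p-1)$. With $k=\infty$ this rearranges to (\ref{eq:power}). \done

\section{Delay and Clearance Time under Random Traffic}

\begin{theorem}\label{thm:delay}
Let the traffic be sub-Poisson with load $\rho<1$. Every MVM policy has mean delay at most $660/(1-\rho)^2$. The same holds for every policy that uses a $k$-local matching in each slot, where $k\ge3/(1-\rho)$.
\end{theorem}

\begin{theorem}\label{thm:max}
Let $\rho<1$ and $\theta>0$. Suppose that, for all $v$ and $t$,
\begin{equation}\label{eq:theta}
\E[a_v(t)\mid\text{past}]\le\rho,\qquad \E[e^{\theta(a_v(t)-1)}\mid\text{past}]\le1 .
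\end{equation}
Put $\beta=1+10e^\theta/(1-\rho)$, $x_0=2\beta/\theta$ and $\ell=\ln(4\beta N)$.
\begin{enumerate}
\item[(a)] Under every MVM policy, for all $x\ge x_0$,
\[
\av{\mathbf 1\{V\ge x\}}\ \le\ 4\beta N\,(x/x_0)^{\beta}\,e^{-\theta(x-x_0)},
\]
and
\[
\av V\ \le\ \frac1\theta\Bigl(\ell+\beta\ln(1+\ell/\beta)+2\beta+1\Bigr).
\]
\item[(b)] Suppose also that the traffic is independent, and that $n\ge1$ outputs satisfy the second inequality in (\ref{eq:theta}) with equality. Then $\av V\ge\theta^{-1}\ln n-2$ under every policy, even one that knows all future arrivals.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof Intuition:} An isolated queue satisfying (\ref{eq:theta}) has a tail of order at most $e^{-\theta x}$. Suppose the port weights have a tail of about this shape. By Lemma~\ref{lem:level}, the ports near level $x$ then lose a fraction of order $1/(\theta x)$ of their service. This is smaller than the spare capacity $\eps$ once $x$ exceeds a multiple of $1/(\eps\theta)$, which gives the delay bound. Beyond that point the loss reduces the decay rate at level $x$ by only $O(1/x)$, which changes the tail by a polynomial factor. We therefore use a Lyapunov function whose increments are $e^{\theta x}$ divided by a power of $x$.

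\medskip
Both upper bounds come from the next lemma, whose proof follows those of the theorems.

\begin{lemma}\label{lem:drift}
Consider a policy that uses $k$-local matchings, $1\le k\le\infty$. Let $\theta>0$, $0<\delta\le1$ and $\tau=e^\theta/k$. Suppose there are constants $r_v$ such that, for all $v$ and $t$,
\[
\E[a_v(t)\mid\text{past}]\le1-\tau-\delta,\qquad
\E\left[\frac{e^{\theta a_v(t)}-1}{e^\theta-1}\ \Big|\ \text{past}\right]\le r_v\le1-\tau .
\]
Put $\beta=1+10e^\theta/\delta$, $x_0=2\beta/\theta$, $R=\sum_vr_v$, and
\[
H(x)=e^{\theta(x-x_0)}(x_0/x)^\beta,\qquad
W(t)=\sum_{v:\ s_v(t)=1,\ q_v(t)\ge x_0}H(q_v(t)).
\]
Then $\av W\le2\beta R$.
\end{lemma}

We have $H(x_0)=1$, and $(\ln H)'(x)=\theta-\beta/x\ge\theta/2$ for $x\ge x_0$. Since $e^{u/2}\ge u$, it follows that
\begin{equation}\label{eq:H}
\frac{H(y)}{H(x)}\ \ge\ e^{\theta(y-x)/2}\ \ge\ \theta(y-x)\qquad\text{for }y\ge x\ge x_0 .
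\end{equation}

\noindent{\em Proof of Theorem~\ref{thm:delay}:} Choose $e^\theta=1+\eps/2$ and $\delta=\eps/2$. Then $\tau\le\eps/2$, so the first hypothesis of Lemma~\ref{lem:drift} holds. Since $e^u-1\le u(1+u)$ on $[0,1]$, the second holds with
\[
r_v=\lambda_v(1+\lambda_v\eps/2)\le(1-\eps)(1+\eps/2)\le1-\eps/2 .
\]
As $\lambda_v\eps\le1/4$, we have $R\le\frac94\Lambda$. Also $\beta\le31/\eps$ and $\theta\ge0.4\eps$, so $x_0\le155/\eps^2$.

The matching is maximal, so every waiting packet uses a matched port. By (\ref{eq:H}) with $x=x_0$,
\[
Q(t)\ \le\ \sum_vs_v(t)q_v(t)\ \le\ x_0\sum_vs_v(t)+\frac{W(t)}\theta .
\]
Departures never exceed arrivals, so $\av{\sum_vs_v}\le2\Lambda$. Therefore
\[
\av Q\ \le\ 2\Lambda x_0+\frac{2\beta R}{\theta}\ =\ x_0(2\Lambda+R)\ \le\ \frac{660\,\Lambda}{\eps^2}.
\]
This is the claimed bound. \done

\noindent{\em Proof of Theorem~\ref{thm:max}:} (a) Lemma~\ref{lem:drift} applies with $\tau=0$, $\delta=1-\rho$ and $r_v=1$, and gives $\av W\le4\beta N=e^\ell$. An MVM matches the heaviest port, so $H(V(t))\le W(t)$ whenever $V(t)\ge x_0$. Since $H$ is increasing on $[x_0,\infty)$, the tail bound follows.

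For the mean, put $u=1+\frac12(\ell/\beta)+\frac12\ln(1+\ell/\beta)$ and $x_1=ux_0$. Since $u\le1+\ell/\beta$,
\[
\ln H(x_1)=2\beta(u-1)-\beta\ln u\ge\ell .
\]
By (\ref{eq:H}), $V(t)\le x_1+W(t)/(\theta H(x_1))$. Hence $\av V\le x_1+1/\theta$, which is the stated bound.

(b) Fix one of the $n$ outputs, and let $a$ denote its number of arrivals in a slot. Let $X_m$ be the random walk from $0$ with steps distributed as $a-1$. At most one packet leaves the output per slot. So under any policy its weight at time $t$ is at least a function of its own arrivals that is distributed as $\max_{m\le t}X_m$. These functions are independent for different outputs. By monotone convergence, $\av V$ is at least the expected maximum of the $n$ independent variables $X^*=\sup_mX_m$.

For integers $i,j\ge0$ we have
\begin{equation}\label{eq:nbu}
\Pr(a\ge i+j)\le\Pr(a\ge i)\Pr(a\ge j).
\end{equation}
For a sum of independent Bernoulli variables, this is seen by revealing the summands until $i$ successes have occurred. Poisson summands are limits of such sums.

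Fix an integer $x\ge1$, and let $\nu$ be the first $m$ with $X_m\ge x$. The process $e^{\theta X_m}$ is a martingale. It is bounded before time $\nu$, and it tends to $0$ because $\E a<1$. Hence $\E[e^{\theta X_\nu};\nu<\infty]=1$. Given $\nu$ and the position before the last step, (\ref{eq:nbu}) shows that the overshoot $X_\nu-x$ is stochastically at most $a$. Since $\E e^{\theta a}=e^\theta$, we obtain $\Pr(X^*\ge x)\ge e^{-\theta(x+1)}$.

Thus $X^*+2$ stochastically dominates an exponential variable of rate $\theta$. The maximum of $n$ independent such exponentials has mean at least $\theta^{-1}\ln n$. \done

\noindent{\em Proof of Lemma~\ref{lem:drift}:} Put $p=\beta-1=10e^\theta/\delta$, and define
\[
g(x)=xH(x)\quad\text{for }x\ge x_0,\qquad g(x)=x_0\quad\text{for }0\le x\le x_0 .
\]
Above $x_0$, the function $g$ is a constant multiple of $e^{\theta x}x^{-p}$. We need three properties of $g$.

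First, $0\le g'\le\theta g$, so
\begin{equation}\label{eq:g1}
g(x+j)\le e^{\theta j}g(x)\qquad\text{for }x,j\ge0 .
\end{equation}

Second, let $x\ge x_0$ and $\kappa=p/(2\theta x)$, so that $\kappa\le1/4$. For $j\ge0$ write $u=\theta j$. Bernoulli's inequality gives $(1+j/x)^p\ge1+2\kappa u$, and hence
\[
1-(1+j/x)^{-p}\ \ge\ \frac{2\kappa u}{1+u}\ \ge\ \kappa\min(u,1)\ \ge\ \kappa(1-e^{-u}).
\]
Multiplying by $e^ug(x)$ and rearranging, we get
\begin{equation}\label{eq:g2}
g(x+j)\le\bigl((1-\kappa)e^{\theta j}+\kappa\bigr)g(x).
\end{equation}

Third, for $q\ge x_0$, (\ref{eq:H}) gives
\begin{equation}\label{eq:g3}
\int_0^q\frac{q-x}{x}g'(x)\,dx\le\theta\int_{x_0}^q(q-x)H(x)\,dx\le\theta H(q)\int_0^\infty ye^{-\theta y/2}dy=\frac{4H(q)}\theta .
\end{equation}
For $q<x_0$ the integral on the left is zero.

Define the Lyapunov function
\[
\Phi(t)=\sum_vG(q_v(t)),\qquad G(q)=g(1)+\dots+g(q).
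\]
Its expectation is finite, since $G(q)=O(e^{\theta q})$ and $\E e^{\theta q_v(t)}\le e^{\theta t}$. Condition on the past of slot $t+1$. Let $\Delta_v$ be the conditional mean of $G(q_v(t+1))-G(q_v(t))$, and abbreviate $q=q_v(t)$ and $a=a_v(t+1)$. The second hypothesis says that $\E\sum_{j=0}^{a-1}e^{\theta j}\le r_v$.

\emph{Matched ports.} Here $\Delta_v=\E\sum_{j=0}^{a-1}g(q+j)-g(q)$. If $q<x_0$, then (\ref{eq:g1}) gives $\Delta_v\le-\tau g(q)$. If $q\ge x_0$, then (\ref{eq:g2}) with $x=q$ gives
\[
\Delta_v\le\bigl((1-\kappa)(1-\tau)+\kappa(1-\tau-\delta)-1\bigr)g(q)=-\tau g(q)-\frac{5e^\theta}{\theta}H(q).
\]

\emph{Unmatched ports.} Here, by (\ref{eq:g1}) and $r_v\le1$,
\[
\Delta_v=\E\sum_{j=0}^{a-1}g(q+1+j)\le e^\theta r_vg(q)\le e^\theta r_vx_0+e^\theta\bigl(g(q)-g(0)\bigr).
\]
By Corollary~\ref{coro:weights} and (\ref{eq:g3}), the unmatched ports together contribute at most
\[
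e^\theta Rx_0+\frac{4e^\theta}\theta W(t)+\tau\sum_{v\text{ matched}}g(q_v(t)).
\]

When the two contributions are added, the terms in $\tau$ cancel. Thus, for all $t\ge0$,
\[
\E\Phi(t+1)-\E\Phi(t)\le e^\theta\left(Rx_0-\frac{\E W(t)}\theta\right).
\]
Summing over $t$, with $\Phi\ge0$ and $\Phi(0)=0$, gives $\av W\le\theta x_0R=2\beta R$. \done

\begin{coro}\label{coro:opt}
Fix $c>0$. Consider independent Poisson traffic of load $\rho<1$, with any rate matrix in which at least $cN$ outputs have rate $\rho$. Let $\theta>0$ solve $\rho(e^\theta-1)=\theta$. For fixed $\rho$, every MVM policy has
\[
\av V=\theta^{-1}\ln N+O(\ln\ln N),
\]
and this is within $O(\ln\ln N)$ of the infimum over all policies. The ratio of $\av V$ to that infimum also tends to $1$ if $\rho\to1$ and $(1-\rho)\ln N\to\infty$.
\end{coro}

\noindent{\em Proof:} We have $\E e^{\theta(a_v-1)}=\exp(\lambda_v(e^\theta-1)-\theta)\le1$, with equality when $\lambda_v=\rho$. So both parts of Theorem~\ref{thm:max} apply, with $n\ge cN$. For fixed $\rho$, the numbers $\theta$ and $\beta$ are constants. In the second regime $\theta$ is bounded and $\beta=o(\ln N)$, so both bounds are $(1+o(1))\theta^{-1}\ln N$. \done

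\subsection{Delay of other Policies}

We now show that Theorem~\ref{thm:delay} fails for edge weighted policies, and for the LHPF class as a whole. Both proofs use the following observation. If $\av Q<\infty$, then $\E Q(T)/T\to0$ along some sequence of horizons $T$. Along that sequence, the mean service rate of every edge tends to its arrival rate.

\begin{prop}\label{prop:mwm}
For every even $N$ there is traffic of load $0.98$, i.i.d.\ over time and Poisson at each port, on which MWM and GMM have mean delay at least $N/20$ under every tie-breaking rule.
\end{prop}

\noindent{\em Proof:} Let $N=2n$. Choose a set $A$ of $n$ inputs and a set $B$ of $n$ outputs. Each pair in $A\times B$ is a \emph{thin} edge, with independent Poisson arrivals of rate $0.08/n$. Each port of $A\cup B$ also has a \emph{private} edge, leading to a port that carries no other traffic. In each slot we draw two further independent Poisson variables of mean $0.9$. The first is the number of arrivals on every private edge at $A$, and the second is the number on every private edge at $B$. Each port then has Poisson arrivals of rate $0.9$ or $0.98$, and $\Lambda=1.88n$.

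Let $\xi(t)$ and $\eta(t)$ be the lengths, after arrivals, of two isolated unit-rate queues fed by these two sequences. Every private edge at $A$ holds at least $\xi(t)$ packets, and every private edge at $B$ holds at least $\eta(t)$. In steady state $0.1=\Pr(\xi=0)=e^{-0.9}\Pr(\xi\le1)$. So the long-run probability that both $\xi\le1$ and $\eta\le1$ is $0.01e^{1.8}<0.061$.

Neither policy serves a thin edge that holds one packet while an adjacent private edge holds two or more. For MWM, exchanging the two edges would increase the weight, and GMM takes the private edge first. Hence thin edges holding one packet are served at a total rate of at most $0.061n$.

The number of services of thin edges holding two or more packets is at most the number of thin arrivals that find another packet on their edge, where simultaneous arrivals are taken in some order. The expected number of such arrivals in slot $t+1$ is at most $(0.08/n)\E Q(t)+n^2(0.08/n)^2/2$. If $\av Q$ is finite, we conclude that
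\[
0.08n\le0.061n+0.08\,\av Q/n+0.0032 .
\]
This gives $\av Q\ge0.19n^2$, and so $\av Q/\Lambda\ge n/10$. \done

\begin{prop}\label{prop:lhpf}
For $N$ divisible by $4$, there is independent Bernoulli traffic of load $0.8$, and an LHPF policy that uses a maximal matching in every slot, such that the mean delay is $\Omega(\ln N)$.
\end{prop}

\noindent{\em Proof:} Let $N=4n$ with $n\ge25$. Traffic flows on $2n$ disjoint components. Of these, $n$ are \emph{forks}, with two inputs joined to one output, and $n$ are \emph{paths} with three edges. Every edge has Bernoulli arrivals of rate $0.4$.

On each fork the policy serves a longer edge, which is an MVM of the fork. Let $l^*$ be the optimal threshold of the whole switch. On a path with a port of weight at least $l^*$, the policy uses an MVM of the path. On any other path it serves the nonempty outer edges, and serves the middle edge, if possible, when both outer edges are empty. The resulting matching is maximal. It is LHPF, because an MVM of a component is an LHPF matching of that component and so covers its ports of weight at least $l^*$.

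Let $b=\lfloor(\ln n)/8\rfloor$ and $t\ge2b$. Suppose both edges of some fork receive a packet in each of the $2b$ slots ending at $t$. During these slots its shorter queue never shrinks, and it grows at least every second slot. So both of its inputs have weight at least $b$ at time $t$. They cannot both be matched, and hence $l^*>b$. Therefore
\[
\Pr(l^*\le b)\le(1-0.4^{4b})^n\le e^{-\sqrt n}\le0.01 .
\]
The middle edge of a path is served only if $l^*\le b$, or the path holds more than $b$ packets, or neither outer edge has just received a packet. The last event has probability $0.36$. If $\av Q$ is finite, the middle edge is served at rate $0.4$ along the sequence of horizons above. So each path holds more than $b$ packets with average probability at least $0.03$. Thus $\av Q\ge0.03bn$, while $\Lambda=2n$. \done

\section{Arbitrary Arrival Sequences}

In this section we make no assumption on the arrivals. Fix any $\rho\in(0,1)$ and put $\eps=1-\rho$. The queue that port $v$ would have if it were served in isolation at rate $\rho$ is
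\[
w_v(t)=\bigl(w_v(t-1)+a_v(t)-\rho\bigr)_+,\qquad w_v(0)=0 .
\]
The traffic is \emph{$(\sigma,\rho)$-bounded} if every port receives at most $\rho m+\sigma$ packets in any $m$ consecutive slots. This is equivalent to $w_v(t)\le\sigma$ for all $v$ and $t$.

\begin{theorem}\label{thm:path}
For every arrival sequence, every MVM policy, every horizon $T$ and every real $p\ge4/(1-\rho)$,
\begin{equation}\label{eq:path}
\sum_{t=1}^T\sum_vq_v(t)^p\ \le\ p^p\sum_{t=1}^T\sum_v\bigl(1+w_v(t)\bigr)^p .
\end{equation}
If the traffic is $(\sigma,\rho)$-bounded, then the port weight averaged over all ports and the first $T$ slots is at most $4(1+\sigma)/(1-\rho)$, and at all times
\[
V(t)\le3(1+\sigma)\max\{4/(1-\rho),\ \ln2N\}.
\]
\end{theorem}

\noindent{\bf Remarks:} The theorem also covers random traffic that is correlated over time. Suppose that $\E(1+w_v(t))^p\le C^p$ for all $v$ and $t$, with $p=4/(1-\rho)$. Taking expectations in (\ref{eq:path}) shows that the mean port weight is at most $pC$.

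\medskip\noindent{\em Proof:} Let $d_v(t)=q_v(t)-s_v(t)-w_v(t)$, $D_v=(d_v)_+$ and $B_v=1+w_v$. Then $D_v\le q_v\le D_v+B_v$. Since $w_v(t)\ge w_v(t-1)+a_v(t)-\rho$, the arrivals cancel in the increment of $d_v$:
\[
d_v(t)-d_v(t-1)\le(1-s_v(t))-\eps .
\]
By convexity of the $p$th power,
\begin{equation}\label{eq:split}
q_v^p\le(1-1/p)^{1-p}D_v^p+p^{p-1}B_v^p\le eD_v^p+p^{p-1}B_v^p .
\end{equation}
Let $\Psi(t)=\sum_vD_v(t)^{p+1}/(p+1)$. The function $d\mapsto d_+^{p+1}/(p+1)$ is convex with derivative $d_+^p$. We apply this fact, then (\ref{eq:power}), then (\ref{eq:split}) together with $\eps\ge4/p$. With all terms on the right evaluated at time $t$,
\begin{align}
\Psi(t)-\Psi(t-1)&\le\sum_v(1-s_v)D_v^p-\eps\sum_vD_v^p\notag\\
&\le\frac1p\sum_vq_v^p-\eps\sum_vD_v^p\ \le\ \frac1p\Bigl(p^{p-1}\sum_vB_v^p-\sum_vD_v^p\Bigr).\label{eq:psi}
\end{align}
Since $\Psi(0)=0\le\Psi(T)$, summing over $t$ gives $\sum_{t,v}D_v^p\le p^{p-1}\sum_{t,v}B_v^p$. Now (\ref{eq:path}) follows from (\ref{eq:split}) and $e+1\le p$.

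Let the traffic be $(\sigma,\rho)$-bounded. The bound on the average follows from (\ref{eq:path}) with $p=4/\eps$ and Jensen's inequality. For the maximum, take $p=\max\{4/\eps,\ln2N\}$. By (\ref{eq:psi}), whenever $\Psi(t)>\Psi(t-1)$ we have
\[
\|D(t)\|_{p+1}\le\|D(t)\|_p\le p(1+\sigma)(2N)^{1/p}\le ep(1+\sigma).
\]
By induction, $\|D(t)\|_{p+1}\le ep(1+\sigma)$ for all $t$. Hence $V(t)\le(ep+1)(1+\sigma)\le3p(1+\sigma)$. \done

The factor $1/(1-\rho)$ in this theorem is forced by the crossbar, whatever the policy.

\begin{prop}\label{prop:cycle}
Let $0.99\le\rho<1$, $\sigma\ge55$ and $N\ge1/(1-\rho)$. There is a periodic $(\sigma,\rho)$-bounded arrival sequence such that, under every schedule and at all sufficiently late times, the average weight of a port is at least $10^{-4}\sigma/(1-\rho)$.
\end{prop}

\noindent{\em Proof:} Let $L$ be the largest odd integer with $L-1\le\rho/(27\eps)$. Then $3\le L\le N$ and $L\ge0.026/\eps$. Put
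\[
c=\lfloor\sigma/55\rfloor,\qquad b=27c,\qquad K=b(L-1)/2 .
\]
We construct traffic on a cycle of $2L$ ports, alternately inputs and outputs, that forces their average weight to be at least $cL$. Disjoint copies of the cycle cover at least half the switch, and $cL/2\ge10^{-4}\sigma/\eps$, so this suffices.

\emph{The traffic.} Label the ports modulo $2L$. Time is divided into rounds. In round $m$, call $\{m,m+1\}$ and $\{m+L,m+L+1\}$ the \emph{cut edges}. Removing them leaves two paths of $L$ ports each. For $1\le h\le(L-1)/2$, let $F_h$ be the set of edges of these paths that covers
\begin{itemize}
\item the $2h$th port of the first path twice,
\item the $(2h-1)$th port of the second path not at all, and
\item every other port once.
\end{itemize}
This set exists because $L$ is odd, and it has $L$ edges.

In the first $K$ slots of the round, each $F_h$ arrives $b$ times, one set per slot and one packet per edge. In the next $K$ slots, the complement of each $F_h$ in the cycle arrives $b$ times. These $2K$ slots are \emph{active}. The round ends with $c$ slots without arrivals. Each active slot brings $L$ packets, and each port receives exactly $2K$ packets per round.

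At any time, the number of packets a port has received differs from the number of active slots so far by at most $b$. Also $2K\eps\le\rho c$, so any $j$ consecutive slots include at most $\rho j+c$ active ones. Since $2b+c\le\sigma$, the traffic is $(\sigma,\rho)$-bounded.

\emph{The backlog.} Let $Y_v(m)$ be the weight of $v$ at the start of round $m$, and let $I_v(m)$ be the number of slots of that round in which $v$ is unmatched. Then
\begin{equation}\label{eq:round}
Y_v(m+1)=Y_v(m)-c+I_v(m).
\end{equation}
The cut edges receive nothing in the first $K$ slots of the round. So they are used in at most $Y_m(m)+Y_{m+L}(m)$ of those slots. In each of the others, both paths have an unmatched port, because $L$ is odd. Hence
\[
\sum_vI_v(m)\ge2\bigl(K-Y_m(m)-Y_{m+L}(m)\bigr).
\]
Consider a block of $L$ consecutive rounds, and let $Y$ be the total weight of the ports at its end. Within the block, $m$ and $m+L$ run through every port once. By (\ref{eq:round}), the weight of a port at the start of any round of the block exceeds its final weight by at most $cL$. Summing (\ref{eq:round}) over all ports and over the block gives
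\[
Y\ge-2cL^2+2\bigl(LK-Y-2cL^2\bigr).
\]
Since $2K=27c(L-1)\ge18cL$, we get $Y\ge4cL^2$.

At most $L$ packets leave per slot, so the total weight does not fall over an active slot. The next block has $cL$ inactive slots, and in each the total weight falls by at most $2L$. So it stays at least $2cL^2$ throughout that block. This holds for every block after the first. \done

\section{Discussion}

The analysis in \cite{GSS} looks only at the ports near the maximum weight. That is enough for stability, and it applies to every LHPF policy. An MVM does more: it serves nearly all of the heavy ports, in the weighted sense of Lemma~\ref{lem:level}, at every level at once. This makes its delay independent of the size of the switch and, in the setting of Corollary~\ref{coro:opt}, keeps the clearance time of its backlog asymptotically optimal.

The results also separate two ways of saving computation. Stopping at the first port that cannot be added, as LHPF allows, can lose the delay guarantee, because one congested part of the switch then sets the threshold for all the others. Limiting the search to paths of length $O(1/(1-\rho))$ keeps it.

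Several questions remain open. We do not know whether the exponent $2$ in Theorem~\ref{thm:delay} is necessary for MVM under random traffic, or whether the $\ln\ln N$ term in Corollary~\ref{coro:opt} can be replaced by a constant. When only a few ports carry the maximum load, the two bounds in Theorem~\ref{thm:max} need not match. Theorem~\ref{thm:delay} averages over all packets and gives no bound for an individual input--output pair. Finally, Proposition~\ref{prop:mwm} relies on correlation between ports, and it does not decide whether MWM has bounded delay at a fixed load under independent traffic.

\end{document}
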